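# Spatial Chattering in Planar Heat Control with Final Boundary Observation

Claude

*Autonomous unpublished manuscript*

The heat equation on a smooth planar domain is steered by a bounded boundary flux, and the final boundary temperature is compared with a $C^2$ target. The optimal residual is shown to be locally Lipschitz and to have no simple zero. On a disc with odd data and the whole boundary observed, it changes sign infinitely often unless it vanishes identically. On any domain, as the control bound tends to zero, each simple zero of the uncontrolled residual develops the same infinitely oscillating profile. A single monotone switching curve that reaches the final time either obeys a law of the iterated logarithm or approaches its endpoint much more slowly.

## 1. Introduction

Azé and Bolintinéanu [4], extending Mackenroth [11], give optimality systems for parabolic problems in which a bounded control acts on the boundary and the cost involves the boundary values of the final state. We ask what the optimal control of such a problem looks like just before the final time. One expects it to heat where the final temperature is too low and to cool where it is too high, with a regular switching curve ending at each point where the residual changes sign. This picture is inconsistent. A jump of the flux puts a term $x\log|x|$ into the boundary temperature, and that term reverses the sign of the residual next to the jump.

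We study the consequences for the heat equation in the plane, with a $C^2$ target, a constant control bound $\rho$ and no phase constraint.

- The residual is locally Lipschitz, but it never crosses zero transversally (Theorem 4.2).
- On a fully observed disc with odd data, a nonzero residual changes sign infinitely often. The number of switching points along the boundary then tends to infinity as $t\to T$. This already happens for a linear target (Theorem 5.1 and Example 5.2).
- Without symmetry, the number of sign changes near a simple zero of the uncontrolled residual tends to infinity as $\rho\to0$. After magnification the residual converges to a profile that does not depend on the data (Theorem 5.4).
- If the control switches along a single monotone curve near a point of the final boundary, then at time $T-s$ the curve lies at a distance from its endpoint that is either equivalent to $2\sqrt{s\log\log(1/s)}$ or at least $s^{1/4+\varepsilon}$ (Theorem 5.5).

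Chattering was discovered by Fuller [7] for ordinary differential equations. Parabolic bang-bang principles in any dimension go back to [8]. The finer results known to us concern one space dimension and a final observation in the domain. There the switching times can accumulate only at $T$ (see [12]). That they can do so was proved only recently by Christof [5], who built a special $L^2$ target from a prescribed adjoint state. The oscillation found here takes place along the boundary and is forced by the problem for smooth data given in advance.

Our closest analytic relative is the two-phase thin obstacle problem of Allen, Lindgren and Petrosyan [1], a stationary problem in which Lipschitz regularity holds and the two phases separate. The idea of following a best slope from scale to scale comes from work on obstacle problems such as [2]. The rate $2\sqrt{s\log\log(1/s)}$ also appears in the supercooled Stefan problem [9].

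## 2. The optimal control problem

### 2.1. The framework

Let $\Omega\subset\mathbb R^2$ be a bounded connected open set, lying on one side of its $C^\infty$ boundary $\Gamma$, and let $\Sigma=\,]0,T[\times\Gamma$. We are given $\alpha\ge0$, $y_0\in L^2(\Omega)$, $z^d\in C^2(\Gamma)$ and a nonempty open set $\Gamma_1\subset\Gamma$. The state equation is
$$\partial_ty=\Delta y\ \text{ in }]0,T[\times\Omega,\qquad \partial_\nu y+\alpha y=u\ \text{ on }\Sigma,\qquad y(0)=y_0 .$$
For $\rho>0$ we consider
$$\inf\Big\{\int_{\Gamma_1}(y(T)-z^d)^2\,d\Gamma\ :\ \|u\|_{L^\infty(\Sigma)}\le\rho\Big\}.\tag{$P_\rho$}$$

Let $K(s,\xi,\eta)$ be the heat kernel for the homogeneous boundary condition. The *uncontrolled residual* is $z=z^d-\int_\Omega K(T,\cdot,\eta)y_0(\eta)\,d\eta\in C^2(\Gamma)$, and
$$z^d-y(T)=z-\int_0^T\!\!\int_\Gamma K(s,\cdot,\eta)\,u(T-s,\eta)\,d\Gamma\,ds\quad\text{on }\Gamma.\tag{2.1}$$

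### 2.2. The optimality system

By (3.1) below, the integral in (2.1) is a continuous function on $\Gamma$, and it defines a bounded map from $L^3(\Sigma)$ to $L^2(\Gamma)$. Hence $(P_\rho)$ has a solution $(\bar y,\bar u)$. By strict convexity all solutions have the same *residual*
$$\theta=(z^d-\bar y(T))\,\chi_{\Gamma_1}.$$
Differentiating the cost gives the form that [4, Theorem 4.1] takes here:
$$\bar u(T-s,\xi)\in\rho\operatorname{Sign}p(s,\xi),\qquad p(s,\xi)=\int_\Gamma K(s,\xi,\eta)\theta(\eta)\,d\Gamma,\tag{2.2}$$
where $\operatorname{Sign}0=[-1,1]$. We choose a representative of $\bar u$ for which (2.2) holds everywhere.

A function *changes sign $N$ times* on an arc if its signs are strictly alternating at some $N+1$ ordered points of the arc. Lemma 3.1 will show that $\sqrt{\pi s}\,p(s,\cdot)\to\theta$ on $\Gamma_1$. So if $\theta$ changes sign $N$ times on an arc, then so does $\bar u(t,\cdot)$ for all $t$ close to $T$.

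### 2.3. A cost with a supremum norm

The cost of [4, Example 5.6], with a weight $\mu>0$ and with controls in $L^\infty(\Sigma)$ as in [4, §2.3], is
$$J_\mu=\int_{\Gamma_1}(y(T)-z^d)^2\,d\Gamma+\mu\|u\|_\infty^2 .$$
A minimizer exists, and it solves $(P_\rho)$ with $\rho=\|\bar u\|_\infty$. Suppose that $z\not\equiv0$ on $\Gamma_1$. Then $\rho>0$, since otherwise $\varepsilon\operatorname{sign}p$ would be a better control. Also $\theta\not\equiv0$, since otherwise $(1-\varepsilon)\bar u$ would be better. Finally $\rho\to0$ as $\mu\to\infty$. Thus all our results apply to $J_\mu$.

## 3. Kernel estimates

We recall two standard facts. First, for every $\varepsilon>0$,
$$0<K(s,\xi,\eta)\le C_\varepsilon\,s^{-1}e^{-|\xi-\eta|^2/((4+\varepsilon)s)},\qquad \xi,\eta\in\bar\Omega,\ 0<s\le T\tag{3.1}$$
(see [6, Theorem 3.2.9]; the Robin kernel is dominated by the Neumann kernel). By local parabolic regularity [10], each derivative in $\xi$ satisfies a Gaussian bound with an extra factor $s^{-1/2}$.

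Second, let $w$ solve the heat equation for $s>0$, with $\partial_\nu w+\alpha w=0$. Let $\xi,\eta$ be joined by a path in $\bar\Omega$ of length at most $d$, and let $0<\sigma\le\min(s,d^2,cd)$. If $w\ge0$ within distance $2\sigma/d$ of the path, then
$$w(s+\sigma,\eta)\ge e^{-Cd^2/\sigma}\,w(s,\xi).\tag{3.2}$$
This follows from $\lceil d^2/\sigma\rceil$ applications of the parabolic Harnack inequality [3]. That inequality holds up to $\Gamma$: multiply $w$ by $e^\varphi$ with $\partial_\nu\varphi=\alpha$, flatten the boundary and reflect.

We now use $r=\sqrt{T-t}$ as a variable and put
$$\kappa=\frac{2\rho}{\sqrt\pi},\qquad f=\frac\theta\kappa,\qquad v_r=\frac{\bar u(T-r^2,\cdot)}\rho,\qquad k_r=\sqrt\pi\,r\,K(r^2,\cdot,\cdot).$$
Let $\mathcal K_r$ be the integral operator on $\Gamma$ with kernel $k_r$. Then (2.1) and (2.2) become
$$f=\frac z\kappa-\int_0^{\sqrt T}\mathcal K_rv_r\,dr\ \text{ on }\Gamma_1,\qquad v_r\in\operatorname{Sign}\mathcal K_rf.\tag{3.3}$$

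Fix a compact set $\Gamma_2\subset\Gamma_1$ and a small $\delta>0$. Given a base point in $\Gamma_2$, we identify the nearby points of $\Gamma_1$ with their arc length coordinate $x\in[-2\delta,2\delta]$. The constants in this section do not depend on the base point, nor on $\rho$ as long as $\rho$ stays bounded. We write
$$g_r(x)=\frac1{2\sqrt\pi\,r}e^{-x^2/4r^2},\qquad \psi_r(x)=r+|x|\log\Big(2+\frac{|x|}r\Big).$$

**Lemma 3.1.** *For $|x|,|x'|\le2\delta$ and $r\le\delta$,*
$$|k_r(x,x')-g_r(x-x')|\le Ce^{-c(x-x')^2/r^2}.$$

**Proof.** Let $\Phi(s,\xi)=(4\pi s)^{-1}e^{-|\xi|^2/4s}$. Green's formula gives, for $\xi,\eta\in\Gamma$,
$$\tfrac12K(s,\xi,\eta)=\Phi(s,\xi-\eta)-\int_0^s\!\!\int_\Gamma(\partial_{\nu_\zeta}+\alpha)\Phi(s-\sigma,\xi-\zeta)\,K(\sigma,\zeta,\eta)\,d\Gamma\,d\sigma.$$
Since $|(\xi-\zeta)\cdot\nu_\zeta|\le C|\xi-\zeta|^2$, both factors in the integral obey Gaussian bounds like (3.1). The integral is therefore at most
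$$Ce^{-c|\xi-\eta|^2/s}\int_0^s\frac{\min(\sigma,s-\sigma)^{1/2}}{\sigma(s-\sigma)}\,d\sigma=C's^{-1/2}e^{-c|\xi-\eta|^2/s}.$$
It remains to use $|\xi-\eta|^2=(x-x')^2+O((x-x')^4)$. $\square$

Extend $v_r$ from $[-2\delta,2\delta]$ to $\mathbb R$ in any measurable way with $|v_r|\le1$, and put
$$V_r=g_r*v_r,\qquad B_r(x)=V_r(0)+xV_r'(0)-V_r(x).$$
Note that $|V_r^{(j)}|\le C_jr^{-j}$.

**Lemma 3.2.** *There is a function $a$ on $]0,\delta]$ with $a(\delta)=z'(0)/\kappa+O(1)$ and $a'(r)=V_r'(0)$ such that, for each $\beta\in\,]0,1[$ and all $r,|x|\le\delta$,*
$$f(x)-f(0)=a(r)x-\int_0^r\big(V_q(x)-V_q(0)\big)dq+\int_r^\delta B_q(x)\,dq+O\Big(|x|^{1+\beta}+\frac{x^2}\kappa\Big),\tag{3.4}$$
$$|f(x)-f(0)-a(r)x|\le C\big(\psi_r(x)+x^2/\kappa\big).\tag{3.5}$$
*If $r,|x|\le\min(\kappa,\delta/2)$, then also*
$$|\mathcal K_rf(x)-f(0)-a(r)x|\le C\big(\psi_r(x)+r|f(0)|\big).\tag{3.6}$$

**Proof.** On $[-\frac32\delta,\frac32\delta]$ the function $e_r=\mathcal K_rv_r-V_r$ satisfies $|e_r|\le Cr$, by Lemma 3.1 and (3.1). It also satisfies $|e_r^{(j)}|\le C_jr^{-j}$ for every $j$. Interpolation on intervals of length $r$ gives $|e_r^{(j)}|\le C_\beta r^{\beta-j}$ for $j=1,2$. Since
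$$\int_0^\delta\min(r^{\beta-1},h\,r^{\beta-2})\,dr\le Ch^\beta,$$
the function $\int_0^\delta e_r\,dr$ is bounded in $C^{1,\beta}$. The part $r\ge\delta$ of (3.3) is bounded in $C^2$. Taylor's formula gives (3.4) for $r=\delta$, and the general case is a rearrangement.

Taking $r=|x|$ in (3.4) gives (3.5) for that value of $r$. The other values follow from $|a'(r)|\le C/r$.

Finally, integrate (3.5) against $k_r(x,\cdot)$ and use Lemma 3.1 on the affine part. The rest of $\Gamma$, where $|f|\le C/\kappa$, contributes $O(r^2/\kappa)$. The total error is
$$O\big(\psi_r(x)+(r^2+x^2)/\kappa+r|f(0)|+r|a(r)|(r+|x|)\big).$$
For $r\le\kappa$ we have $r|a(r)|\le C$, and (3.6) follows. $\square$

## 4. Regularity and absence of transversal crossings

The following lemma expresses the logarithmic obstruction.

**Lemma 4.1.** *Let $f(0)=0$. Assume that for each $X\ne0$ the number $\mathcal K_rf(rX)$ has the strict sign of $X$ for all small $r$. Then $f(x)/x\to-\infty$ as $x\to0$.*

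**Proof.** By (3.3) and dominated convergence,
$$r\,a'(r)=-\int_{\mathbb R}g_1'(X)\,v_r(rX)\,dX\longrightarrow2g_1(0)=\pi^{-1/2}\quad(r\to0).\tag{4.1}$$
Hence $a(r)\to-\infty$. Apply (3.5) with $r=|x|$. $\square$

**Theorem 4.2.** *The residual $\theta$ is locally Lipschitz on $\Gamma_1$. If $\theta$ vanishes and is differentiable at a point of $\Gamma_1$, then its derivative there is zero.*

**Proof.** Here $\rho$ is fixed and the constants may depend on it. By (3.5), the first assertion follows if $a$ is bounded uniformly in the base point. Let $r\le r_1$ and $A=|a(r)|\ge A_0$, with $r_1$ small and $A_0$ large. We distinguish two cases.

*Suppose that $|f(0)|\ge A^{5/4}r$.* For $q\le r$ and $|x|\le r$, (3.5) gives
$$|\mathcal K_qf(x)-f(0)\mathcal K_q1(x)|\le CAr,$$
while $\mathcal K_q1\ge1/2$. So $v_q$ is constant on $[-r,r]$, and $|a'(q)|\le4g_q(r)$. Consequently $|a(q)-a(r)|\le C$ for all $q\le r$.

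*Suppose that $|f(0)|<A^{5/4}r$.* We claim that $a(r)a'(r)>0$. We may assume $a(r)=A$. Put $X_*=-f(0)/(Ar)$, so that $|X_*|\le A^{1/4}$. Since $A\le C\log(1/r)$, (3.6) applies at $x=rX$ for $|X|\le3A^{1/4}$. It shows that $v_r(rX)=\operatorname{sign}(X-X_*)$ on this interval, except where $|X-X_*|\le\omega:=CA^{-3/4}\log A$. As $\omega(1+|X_*|)$ is small, the integral in (4.1) satisfies
$$r\,a'(r)\ge2g_1(X_*)-C\omega(1+|X_*|)g_1(X_*)-4g_1(3A^{1/4})>0 .$$

Now let $r$ decrease from $r_1$. While $|a|\ge A_0$, the function $|a|$ decreases until the first case occurs, and afterwards it changes by at most $C$. Thus $|a|\le\max(A_0,|a(r_1)|)+C$.

For the second assertion, suppose that $f(0)=0$ and $f'(0)\ne0$. Choose the orientation so that $f'(0)>0$. By Lemma 3.1, $r^{-1}\mathcal K_rf(rX)\to f'(0)X$. Lemma 4.1 then gives $f(x)/x\to-\infty$, which is absurd. $\square$

## 5. Applications

### 5.1. Odd data

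Write $\xi^*=(-\xi_1,\xi_2)$.

**Theorem 5.1.** *Assume that $\Omega$ and $\Gamma_1$ are invariant under $\xi\mapsto\xi^*$, and that $y_0$ and $z^d$ are odd under this reflection. Let $\xi^0\in\Gamma_1$ lie on the axis of symmetry.*

(i) *Either $\theta$ vanishes identically near $\xi^0$, or it changes sign infinitely often in every neighbourhood of $\xi^0$.*

(ii) *If $\Omega$ is a disc, $\Gamma_1=\Gamma$ and $\theta\not\equiv0$, then $\theta$ changes sign infinitely often.*

**Proof.** By uniqueness $\theta$ is odd. Take $\xi^0$ as base point, with $x>0$ on the side of $\Omega^+=\Omega\cap\{\xi_1>0\}$. If either assertion fails, then after changing the signs of all data we have $\theta\ge0$ on an arc $[0,b]$ and $\theta(d)>0$ for some $d\in\,]0,b[$. In case (i), $d$ can be taken arbitrarily small with $b$ fixed.

Write $p=w+\tilde w$, where $w$ is the contribution of the arc $[-b,b]$ to (2.2). The maximum principle in $\Omega^+$ gives $K(s,\xi,\eta)\ge K(s,\xi,\eta^*)$ for $\xi,\eta\in\overline{\Omega^+}$. Hence $w\ge0$ in $\Omega^+$. Moreover $w(s,d)\ge1$ for small $s$, because $\sqrt{\pi s}\,w(s,d)\to\theta(d)$.

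Fix $X>0$. We show that $p(s,X\sqrt s)>0$ for small $s$. Since $p$ is odd, Lemma 4.1 then contradicts $\theta\ge0$ on $[0,b]$.

(i) Apply (3.2) along the arc from $d$ to $X\sqrt s$, between the times $s/2$ and $s$. This is allowed because the arc stays at distance at least $cX\sqrt s\gg s/d$ from the axis. We obtain $w(s,X\sqrt s)\ge e^{-Cd^2/s}$, with $C$ independent of $d$. By (3.1), $|\tilde w(s,X\sqrt s)|\le Cs^{-1}e^{-cb^2/s}$. It suffices to choose $d$ small.

(ii) Let $D<D'$ be the Euclidean distances from $\xi^0$ to the boundary points $d$ and $b$. By (3.1),
$$|\tilde w(s,X\sqrt s)|\le e^{-(D'^2-o(1))/4s}.$$
Choose $\eta^0,\eta^1\in\Omega^+$ within distance $\varepsilon$ of $\xi^0$ and of the point $d$, respectively. By (3.2), $w(2\varepsilon s,\cdot)\ge e^{-C\varepsilon/s}$ on a small fixed ball about $\eta^1$.

Next compare $w$ with the Dirichlet problem in a rectangle that lies in $\Omega^+$ and contains the segment $[\eta^0,\eta^1]$. By the method of images, the heat kernel of the rectangle is equivalent to $\Phi$ on compact subsets as time tends to $0$. Hence
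$$w((1-\varepsilon)s,\eta^0)\ge e^{-(D^2+C\varepsilon)/4s}.$$
A last use of (3.2), along the segment from $\eta^0$ to the point $X\sqrt s$, costs a factor $e^{-C\varepsilon/s}$. For small $\varepsilon$ we get $w>|\tilde w|$ at $(s,X\sqrt s)$. $\square$

**Example 5.2.** Let $\Omega$ be the unit disc, $\Gamma_1=\Gamma$, $y_0=0$ and $z^d(\xi)=\xi_1$. Let $\bar u$ minimize $J_\mu$, for any $T,\mu>0$ and $\alpha\ge0$. We know from §2.3 that $\rho>0$ and $\theta\not\equiv0$.

By separation of variables, the $k$-th Fourier coefficient of $p(s,\cdot)$ on $\Gamma$ is that of $\theta$ times a positive number of size $O(e^{-k^2s/2})$. So $p(s,\cdot)$ is analytic and not identically zero. Therefore $\bar u$ is bang-bang, and $\bar u(t,\cdot)$ has finitely many switching points for each $t<T$. By Theorem 5.1 their number tends to infinity as $t\to T$, although the target has only two zeros.

### 5.2. Weak controls and the universal profile

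We first study the equation obtained by magnifying (3.3). A *profile* is a continuous function $F$ on $\mathbb R$, of polynomial growth, such that $F(X)/X\to+\infty$ as $|X|\to\infty$ and, for some measurable $w$,
$$w_r\in\operatorname{Sign}G_r,\qquad F''=-\int_0^\infty(g_q*w_q)''\,dq\ \text{ in }\mathcal D'(\mathbb R),\tag{5.1}$$
where $G_r=g_r*F$. If $F$ is a profile, so are its translates, its dilates $F(m\,\cdot)/m$ with $m>0$, and $-F(-\,\cdot)$.

Integrating twice, we see that $F$ satisfies (3.4) with $w$ in place of $v$, with $\delta=\infty$ and with no error term. Hence
$$F(X)=F(0)+a(r)X+O(\psi_r(X)),\tag{5.2}$$
and Lemma 4.1 holds with $G_r$ in place of $\mathcal K_rf$. Moreover $a(r)\to+\infty$ and $a(r)=O(\log r)$ as $r\to\infty$.

**Proposition 5.3.** *Up to translation and dilation there is at most one profile. It can be normalized to be odd, with $F(X)=\pi^{-1/2}X\log|X|+O(1)$. It changes sign infinitely often.*

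**Proof.** *Step 1: a single zero at large scales.* For $X\ge r\ge1$ write
$$G_r(X)=\int_0^\infty g_r(X-Y)\Big[(1-e^{-XY/r^2})F(Y)+e^{-XY/r^2}\big(F(Y)+F(-Y)\big)\Big]dY.$$
By (5.2), $|F(Y)+F(-Y)|\le C(1+Y)$, and $F$ is bounded below on $[0,\infty[$. So $G_r(X)\ge c\inf_{Y\ge r}F(Y)-Cr$, which is positive for large $r$. Likewise $G_r<0$ for $X\le-r$. On $[-r,r]$, (5.2) gives $G_r'=a(r)+O(1)$.

Thus, for $r\ge R$ with some $R\ge1$, the function $G_r$ has a single zero $\zeta(r)$. It depends smoothly on $r$, and $w_r=\operatorname{sign}(\cdot-\zeta(r))$. For $r\le R$ we have $w_r(X)=\operatorname{sign}X$ outside a fixed bounded interval, because $F\to\pm\infty$.

*Step 2: convergence of the zero.* From (5.1),
$$G_r''=-\int_0^\infty\big(g_{\sqrt{r^2+q^2}}*w_q\big)''\,dq .$$
In particular $|G_r''|\le C/r$. Put $\phi(r)=r|\zeta'(r)|$. Since $\partial_rG_r=2rG_r''$, we have $\phi=2r^2|G_r''|/G_r'$ at the zero, so $\phi\le Cr$. Using Step 1 and $|g_\sigma'(X)|\le C|X|\sigma^{-3}$, we obtain more precisely
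$$\phi(r)\le\frac C{a(r)}\Big[\int_R^\infty\frac{r^2|\zeta(r)-\zeta(q)|}{(r+q)^3}\,dq+\frac{1+|\zeta(r)|}r\Big].$$
Bound the increments of $\zeta$ by integrals of $\phi(\tau)\,d\tau/\tau$ and use Fubini's theorem. As $a(r)\to\infty$, there is $R_1$ such that, for $r\ge R_1$,
$$\phi\le\frac1{10}\mathcal L\phi+\frac Cr,\qquad \mathcal L\phi(r)=\int_{R_1}^\infty\phi(\tau)\min\Big(\frac\tau r,\frac{r^2}{\tau^2}\Big)\frac{d\tau}\tau .$$
For $\sigma=1$ and for $\sigma=-3/4$ we have
$$\mathcal L\,r^\sigma\le\Big(\frac1{1+\sigma}+\frac1{2-\sigma}\Big)r^\sigma\le5r^\sigma.$$
Iteration gives $\phi\le Cr^{-3/4}$, so $\zeta$ has a limit.

Translate $F$ so that this limit is $0$, and call the result *centred*. Then $\zeta(r)=O(r^{-3/4})$. It follows that $G_r(0)\to0$ as $r\to\infty$, and that
$$\|w_q-\operatorname{sign}\|_{L^1}\le C(1+q)^{-3/4}.\tag{5.3}$$

*Step 3: uniqueness.* Let $F,\tilde F$ be centred profiles. By (5.3), the integral
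$$H=\int_0^\infty g_q*(w_q-\tilde w_q)\,dq$$
converges absolutely in $L^2$ and in $L^\infty$. By (5.1), $F-\tilde F+H=c_0+c_1X$. Convolving with $g_r$, evaluating at $0$ and letting $r\to\infty$ gives $c_0=0$. If also $c_1=0$, then by the monotonicity of $\operatorname{Sign}$,
$$\|F-\tilde F\|_{L^2}^2=-\int_0^\infty\!\!\int_{\mathbb R}(G_q-\tilde G_q)(w_q-\tilde w_q)\,dX\,dq\le0,$$
and $F=\tilde F$.

For $\tilde F=-F(-\,\cdot)$ both $F-\tilde F$ and $H$ are even, so $c_1=0$. Hence $F$ is odd.

The function $\pi^{-1/2}X\log|X|$ satisfies the second relation in (5.1) with $w_q=\operatorname{sign}$. By (5.3), $F$ differs from it by $c'X+O(1)$, and a dilation makes $c'=0$. Two profiles normalized in this way have $c_1=0$, so they coincide.

*Step 4: oscillation.* Suppose that the odd profile changes sign finitely often. Then there are $0<d<b$ and $\sigma=\pm1$ with $\sigma F\ge0$ on $[0,b]$ and $\sigma F(d)>0$. For fixed $X>0$,
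$$\sigma G_r(rX)=\int_0^\infty\big[g_r(Y-rX)-g_r(Y+rX)\big]\sigma F(Y)\,dY .$$
The bracket is positive. As $r\to0$, the interval $[0,b]$ contributes at least $e^{-(d^2+o(1))/4r^2}$. The rest contributes at most $e^{-(b^2-o(1))/4r^2}$ in absolute value. So $\sigma G_r(rX)>0$ for small $r$. Lemma 4.1, applied to $\sigma F$, contradicts $\sigma F\ge0$ on $[0,b]$. $\square$

**Theorem 5.4.** *A normalized profile $F_*$ exists. Let $\xi^0\in\Gamma_1$ be a simple zero of $z$, and orient the arc length from $\xi^0$ so that $b=z'(0)>0$. Let $\theta_\rho$ be the residual of $(P_\rho)$. Then, as $\rho\to0$, there are $x_\rho\to0$ and*
$$r_\rho=\exp\Big(-\frac{\pi b+o(1)}{2\rho}\Big)$$
*such that*
$$\frac{\sqrt\pi}{2\rho\,r_\rho}\,\theta_\rho(x_\rho+r_\rho X)\longrightarrow F_*(X)\quad\text{locally uniformly on }\mathbb R.$$
*In particular, the number of sign changes of $\theta_\rho$ in any neighbourhood of $\xi^0$ tends to infinity.*

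**Proof.** Since $|\theta_\rho-z|\le C\rho$ on $\Gamma_1$, the residual has a zero $x_\rho\to0$. Take it as base point. Then $f(0)=0$ and $a(\kappa^2)=(b+o(1))/\kappa$.

Let $\Lambda>1$. If $\rho$ is small, $r\le\kappa^2$ and $a(r)$ exceeds a constant depending on $\Lambda$, then (3.6) gives $v_r(rX)=\operatorname{sign}X$ for $1/\Lambda\le|X|\le\Lambda$. By the formula in (4.1), for each $\varepsilon>0$ there is therefore $M_\varepsilon$ such that, for small $\rho$,
$$r\le\kappa^2,\quad a(r)\ge M_\varepsilon\quad\Longrightarrow\quad|r\,a'(r)-\pi^{-1/2}|\le\varepsilon .$$
Fix $M=M_\varepsilon$ with $\varepsilon=\pi^{-1/2}-1/2$. As $r$ decreases from $\kappa^2$, the slope $a$ reaches $M$ at a first radius $r_\rho$, and
$$a(qr_\rho)\ge M+\tfrac12\log q\quad\text{for }1\le q\le\kappa^2/r_\rho.\tag{5.4}$$
Since $\varepsilon$ in the implication is arbitrary, we also have $\log(1/r_\rho)=(\sqrt\pi\,b+o(1))/\kappa$, which is the stated rate.

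Put $F_\rho(X)=f(r_\rho X)/r_\rho$ and $w^\rho_q(X)=v_{qr_\rho}(r_\rho X)$, with $w_q^\rho=0$ for $q>\delta/r_\rho$. Every sequence $\rho\to0$ has a subsequence along which $w^\rho\to w$ weakly$^*$ in $L^\infty$.

By (3.4) with $r=r_\rho$, the function $F_\rho(X)-MX$ is, up to $o(1)$, the integral of $w^\rho$ against a kernel in $L^1(]0,\infty[\times\mathbb R)$. This kernel is independent of $\rho$ and continuous in $X$. So $F_\rho$ converges locally uniformly to a function $F$ that satisfies the second relation in (5.1).

By (3.5), $|F_\rho(X)|\le C(1+X^2)$ for $|X|\le\delta/r_\rho$. Lemma 3.1 then gives
$$r_\rho^{-1}\mathcal K_{qr_\rho}f(r_\rho X)\to(g_q*F)(X).$$
Hence $w_q\in\operatorname{Sign}(g_q*F)$ almost everywhere. Finally (5.4) passes to the limit, and (5.2) shows that $F(X)/X\to+\infty$. So $F$ is a profile. Since data with a simple zero exist, this proves the existence of $F_*$.

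By Proposition 5.3, every such limit is a translate of a dilate of $F_*$. For each $k$ it follows that
$$\inf_{|c|,\,|\log m|\le\log(1/\kappa)}\ \sup_{|X|\le k}\big|m^{-1}F_\rho(c+mX)-F_*(X)\big|\longrightarrow0\quad(\rho\to0).$$
Let $k\to\infty$ slowly, choose $c$ and $m$ accordingly, and replace $x_\rho,r_\rho$ by $x_\rho+cr_\rho,\ mr_\rho$. This does not change the rate. The last assertion holds because any finite number of sign changes persists under uniform convergence. $\square$

### 5.3. Single switching curves

We return to a fixed $\rho$ and an arbitrary base point $\xi^0\in\Gamma_1$.

**Theorem 5.5.** *Assume that, almost everywhere near $(T,\xi^0)$ and with a fixed choice of sign,*
$$\bar u(T-s,x)=\pm\rho\operatorname{sign}(x-\gamma(s)),$$
*where $\gamma$ is continuous and $\gamma(0)=0$. Then $\int_0e^{-\gamma(s)^2/4s}\,ds/s<\infty$, so $\gamma(s)$ is not $O(\sqrt s)$. If moreover $\gamma$ is monotone, then one of the following holds.*

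(i) *As $s\to0$, and as $x\to0$ on the side opposite to the curve,*
$$|\gamma(s)|\sim2\sqrt{s\log\log(1/s)},\qquad|\theta(x)|\sim\frac{2\rho\,|x|}{\sqrt{\pi\log\log(1/|x|)}} .$$

(ii) *For every $\varepsilon>0$ we have $|\gamma(s)|\ge s^{1/4+\varepsilon}$ for all small $s$.*

**Proof.** After changing signs and shrinking $\delta$, we may take $v_r(x)=\operatorname{sign}(x+\ell(r))$ on $\mathbb R$, where $\ell(r)=-\gamma(r^2)$. With $\lambda=\ell/2r$,
$$V_r(x)=\operatorname{erf}\Big(\lambda(r)+\frac x{2r}\Big),\qquad r\,a'(r)=\pi^{-1/2}e^{-\lambda(r)^2}.\tag{5.5}$$
We saw in the proof of Theorem 4.2 that $a$ is bounded. This gives the first assertion.

Now let $\gamma$ be monotone. By symmetry we may assume that $\ell$ is nonnegative and nondecreasing. By (3.3) and continuity, $(x+\ell(r))\mathcal K_rf(x)\ge0$. Hence $\mathcal K_rf(-\ell(r))=0$. Letting $r\to0$ gives $xf(x)\ge0$ and $f(0)=0$.

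For $q\in[r/2,r]$ we have $\lambda(q)\le2\lambda(r)$. So the convergence of $\int_0e^{-\lambda^2}dr/r$ forces $\lambda(r)\to\infty$. Dominated convergence in (3.4), with $r=|x|$ and $q=|x|\tau$, now shows that $f'(0)=a(0+)$. By Theorem 4.2 this number is $0$. Thus $a$ is positive and increasing, and tends to $0$ with $r$.

*Step 1: a lower bound for $\lambda$.* Let $0<\varepsilon<1$ and take $x=-(1+\varepsilon)\ell(r)$ in (3.4). For $q\le r$,
$$V_q(0)-V_q(x)\ge\operatorname{erf}\lambda(q)+\operatorname{erf}(\varepsilon\lambda(r))=2-o(1).$$
For $q\ge r$ we have $B_q(x)\ge0$, because $V_q'\ge V_q'(0)$ on $[-2\ell(q),0]$. Since $f(x)\le0$ and $\varepsilon$ is arbitrary,
$$\liminf_{r\to0}\ \lambda(r)\big(a(r)+C_\beta\,\ell(r)^\beta\big)\ge1.\tag{5.6}$$
In particular $\lambda\ge c_\beta\min(1/a,\ r^{-\beta/(1+\beta)})$ for small $r$. If $a(r)\le r$ for all small $r$, then $\ell(r)\ge c_\beta r^{1/(1+\beta)}$ for every $\beta<1$. This is (ii).

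*Step 2: slow variation.* Assume from now on that $a(r)>r$ for arbitrarily small $r$, and fix $\beta=1/2$. At any small $r$ with $a(r)\ge r$ we have $\lambda\ge ca^{-1/3}$. Therefore
$$e^{-\lambda^2/2}\le a^2,\qquad r\,a'\le a^4.\tag{5.7}$$
At such a point $a(r)/r$ increases as $r$ decreases. So $a\ge r$, and hence (5.7), holds for all small $r$.

It follows that $ra'/a\to0$, so $r^\varepsilon=o(a(r))$ for every $\varepsilon>0$. Wherever $\lambda a\le2$ we have $\ell\le4r/a$, and then $\ell^{1/2}=o(a)$. Thus (5.6) improves to
$$\liminf_{r\to0}\lambda(r)a(r)\ge1.\tag{5.8}$$

For $q\ge|x|$, (5.5) and (5.7) give $|B_q(x)|\le C(x/q)^2a(q)^2$. Also $a(q)\le Ca(|x|)(q/|x|)^{1/4}$. So (3.4) becomes
$$f(x)=a(|x|)\,x-\int_0^{|x|}\big(V_q(x)-V_q(0)\big)dq+o\big(a(|x|)|x|\big).\tag{5.9}$$
For $x>0$ the integrand lies between $0$ and $e^{-\lambda(q)^2}\le a(x)^4$. Hence $f(x)\sim a(x)x$ as $x\to0+$.

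*Step 3: an upper bound for $\lambda$.* Near $0$, the positive part $f^+$ vanishes for $x\le0$ and is $O(x)$ for $x\ge0$. By (3.1), and since $\lambda\to\infty$,
$$\mathcal K_rf^-(-\ell(r))=\mathcal K_rf^+(-\ell(r))=o(r).$$
By Lemma 3.1, $k_r(-\ell(r),\cdot)\ge c/r$ on $[-\ell(r),-\ell(r)+r]$. So there is $L\in[\ell(r)-r,\ell(r)]$ with $f(-L)\ge-o(r)$.

Put $R=a(L)L/2$. Since $L\sim\ell(r)$ and $a(L)\ge a(r)$, (5.8) gives
$$R\ge(1-o(1))\,r\lambda(r)a(r)\ge(1-o(1))\,r.\tag{5.10}$$
Now (5.9) at $x=-L$ yields
$$(2-o(1))R\le\int_0^L\Big(1-\operatorname{erf}\frac{\ell(q)-L}{2q}\Big)dq .$$
The integrand is at most $2$, and it is at most $1$ for $q\ge r$. For $(1+\varepsilon)R\le q\le L$, (5.8) and $a(q)\le a(L)$ give
$$\frac{\ell(q)-L}{2q}=\lambda(q)-\frac R{q\,a(L)}\ge\frac{c_\varepsilon}{a(L)}.$$
This range therefore contributes $o(R)$. Altogether
$$(2-o(1))R\le2r+\big((1+\varepsilon)R-r\big).$$
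As $\varepsilon$ is arbitrary, $R\le(1+o(1))r$. With (5.10) this proves that $\lambda a\to1$.

*Step 4: integration.* Put $A=1/a$. By (5.5),
$$\frac{dA}{d\log(1/r)}=\pi^{-1/2}A^2e^{-\lambda^2}=e^{-(1+o(1))A^2}.$$
Integrating gives $A^2\sim\log\log(1/r)$. Since $\ell\sim2rA$, and $\theta(x)\sim\kappa\,a(x)x$ for $x>0$, we obtain (i). $\square$

**Remark 5.6.** Theorem 5.5 is a rigidity statement: we have not constructed a $C^2$ target that realizes either alternative. For data without symmetry, Theorem 5.4 gives arbitrarily many sign changes, and we do not know whether infinitely many persist for a fixed small $\rho$. Our counts concern switching along $\Gamma$, not the number of switching times at a fixed boundary point.
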